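\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{THEOREM}
\newtheorem{lemma}{LEMMA}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MV}{\mathrm{MV}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}\ }

\begin{document}
\title{Sharp Rates for the Fused Mean-variance Filter\\ without a Smoothness Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}: This paper finds the exact order of the worst-case error of the fused mean-variance filter. Suppose that a continuous response is cut at its sample quantiles into $3,\ldots,M$ slices and that the resulting indices are averaged. With $n$ observations and $p$ predictors, the largest deviation from the population indices has order
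\[
\sqrt{\frac{\log p}{n}}+\frac Mn+\frac{\log^2(1+Mn^{-1/4})}{M}.
\]
The result has three consequences: (i) sure screening needs no continuity of the conditional distributions, whereas the conditions of the existing theorem cannot hold for this filter; (ii) the admissible dimension does not decrease with the number of slices; (iii) fusion protects against errors in the sample quantiles, and the fused index is uniformly consistent in a range where a single sliced index is not. For $M\le\sqrt{n\log p}$, a minimax lower bound matches the rate, including the squared logarithm.

\medskip
\noindent{\sl Some key words}: Farey fractions; Fused mean-variance filter; Minimax rate; Sample quantiles; Sure screening property.

\section{Introduction}

When the number $p$ of predictors far exceeds the sample size $n$, a common first step is to rank the predictors by a marginal index and keep the leading ones. Fan \& Lv (2008) showed that ranking by correlation retains all active predictors of a linear model with high probability. Model-free indices followed. For example, Li, Zhong \& Zhu (2012) used distance correlation, and Cui, Li \& Zhong (2015) introduced the mean-variance index for a categorical response. Mai \& Zou (2015) treated a continuous response by slicing it at sample quantiles and, following Cook \& Zhang (2014), adding the statistics from several slicings.

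Yan \& Tang (2016) combined the last two proposals in the fused mean-variance (FMV) filter. For $K$ slicings with $O(n^\kappa)$ slices each, and a gap $\Delta$ between the population indices, their main theorem bounds the probability of missing an active predictor by
\begin{equation}\label{old}
CKp\exp\{-cn^{1-\kappa}\Delta^2+(1+\kappa)\log n\}.
\end{equation}
To pass from sample quantiles to population quantiles, they adapt a continuity condition of Mai \& Zou (2015). We show in Section 3 that this condition contradicts the gap condition unless every slicing has at least 32 slices. Their guarantee therefore does not cover the recommended filter, which uses $3,\ldots,\lceil n^{1/3}\rceil$ slices.

Better exponents have since been obtained for other indices. Deng \& Zhang (2022) screen with a single sliced estimator of the measure of Dette, Siburg \& Stoimenov (2013), which is a normalized mean-variance index with the two variables interchanged. For signals of order $n^{-\tau}$ they reach $\log p=o(n^{1-2\tau})$, under variation and tail conditions on the conditional distributions. Cheng, Li \& Ke (2026) prove ranking consistency of an unsliced copula index for $\log p=o(n^{1-2\tau}/\log^2n)$. We know of no result that determines the cost of slicing at estimated quantiles without smoothness, or the effect of fusion on that cost.

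This article determines both. For the FMV filter with $3,\ldots,M$ slices, the worst-case error of the averaged index is of order
\begin{equation}\label{rate}
r_n=\sqrt{\frac{\log p}{n}}+\frac Mn+\frac{\log^2(1+Mn^{-1/4})}{M}.
\end{equation}
Specifically, (i) the filter has the sure screening property whenever $\Delta/r_n\to\infty$, with no continuity condition and with a gap required only for the fused index; (ii) no procedure can avoid the first or the third term; (iii) for one slicing into $M$ slices, the third term becomes $\min(M/\sqrt n,1)$; (iv) under the original conditions, the exponent $n^{1-\kappa}\Delta^2$ in (\ref{old}) improves to $n\Delta^2$.

Section 2 describes the filter and a deterministic property of fusion. Section 3 states the theorems, Section 4 works out the polynomial case, and Section 5 discusses limitations. All proofs are in the Appendix.

\section{Method}
\subsection{Motivation}

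Throughout, $Y$ has a continuous distribution function $F_Y$, so that $U=F_Y(Y)$ is uniform. The predictors $X_1,\ldots,X_p$, $p\ge2$, are arbitrary and have distribution functions $F_j$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

The oracle slicing with $S$ slices consists of the events $(g-1)/S\le U<g/S$. Its mean-variance index is
\[
\MV_j^S=\frac1S\sum_{g=1}^S\int\Big\{\PP\Big(X_j\le x\,\Big|\,\frac{g-1}S\le U<\frac gS\Big)-F_j(x)\Big\}^2dF_j(x).
\]
Given slice numbers $S_1,\ldots,S_K$ between $2$ and $n/4$, we write $\sum_S$ for the sum over them, $\bar S$ for their mean and $S_{\min}$ for their minimum. The fused index is $\omega_j^\circ=\sum_S\MV_j^S$. We speak of \emph{full fusion} when the slice numbers are $3,\ldots,M$, and of a \emph{single slicing} when $K=1$ and $S_1=M$.

Fix $j$. In the Hilbert space $\mathbb H=L^2(F_j)$ put
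\[
\zeta=I(X_j\le\cdot)-F_j,\qquad f(u)=E(\zeta\mid U=u),\qquad \Phi(u)=\int_{-\infty}^uf,
\]
with $f=0$ off $[0,1]$. Since $\|\zeta\|\le1$ and $E\zeta=0$, the function $\Phi$ is 1-Lipschitz and vanishes off $[0,1]$. Define
\[
A_S^\theta(\Phi)=S\sum_{g\in\mathbb Z}\Big\|\Phi\Big(\frac{g+1+\theta}S\Big)-\Phi\Big(\frac{g+\theta}S\Big)\Big\|^2,
\qquad A_S=A_S^0,\qquad B_S=\int_0^1A_S^\theta\,d\theta .
\]
Then $\MV_j^S=A_S(\Phi)$. Averaging over the offset $\theta$ is the device behind the averaged shifted histogram of Scott (1985), and it makes $B_S$ translation invariant. The FMV filter does not average over offsets. The next lemma shows that full fusion has nearly the same effect. Let
\[
T(\Phi)=\sum_{S=3}^M\{A_S(\Phi)-B_S(\Phi)\}.
\]

\begin{lemma}
Let $\mathbb H$ be any separable real Hilbert space, $\delta>0$ and $R=M\sqrt\delta$.

{\rm(i)} If $\Phi:\mathbb R\to\mathbb H$ is 1-Lipschitz and $\Phi'=0$ off $[0,1]$, then $|T(\Phi)|\le C\log^2M$.

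{\rm(ii)} Let $\Phi,\widetilde\Phi:\mathbb R\to\mathbb H$ be 2-Lipschitz and vanish off $[-1,2]$. If $\sup\|\widetilde\Phi-\Phi\|\le\delta$ and $R\le M^{1/20}$, then $|T(\widetilde\Phi)-T(\Phi)|\le C\log^2(1+R)$.

{\rm(iii)} If $\delta\le1/100$, there are $\sigma\in[0,\delta]$ and a real 1-Lipschitz function $\Phi$ vanishing off $[0.1,0.7]$ such that
\[
\Big|\sum_S\{A_S(\Phi)-A_S(\Phi(\cdot-\sigma))\}\Big|\ge
\begin{cases}c\log^2(1+R)&\text{for full fusion},\\ c\min(M\delta,1)&\text{for a single slicing}.\end{cases}
\]
\end{lemma}

Sample quantiles move the cut points by about $\delta=n^{-1/2}$, which explains the last term of (\ref{rate}). The proof uses the classical link between Farey fractions and sums of sawtooth functions (Franel, 1924). A squared logarithm arising from neighbourhoods of Farey fractions is also familiar from the mean absolute value of Dedekind sums (Girstmair \& Schoi{\ss}engeier, 2005).

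\subsection{Estimation procedure}

We use the estimator of Yan \& Tang (2016) unchanged. Given $n$ independent observations, cut the real line at the order statistics $Y_{(\lceil ng/S\rceil)}$, $g=1,\ldots,S-1$, into intervals closed on the left. Let $\widehat p_g$ be the proportion of observations in slice $g$. Let $\widehat F_{jg}$ and $\widehat F_j$ be the empirical distribution functions of $X_j$ in that slice and in the whole sample. Set
\[
\widehat{\MV}_j^S=\sum_{g=1}^S\widehat p_g\int(\widehat F_{jg}-\widehat F_j)^2\,d\widehat F_j,
\qquad\widehat\omega_j=\sum_S\widehat{\MV}_j^S .
\]
The filter retains the set $\widehat\cD$ of the $d_n$ predictors with the largest $\widehat\omega_j$. We write $\widehat\omega_j^\circ$ for the same statistic computed on the oracle slices, which requires knowledge of $F_Y$.

\section{Theoretical properties}

Let $\cD$ be the set of predictors on which the conditional distribution of $Y$ given $X_1,\ldots,X_p$ depends. Our screening condition is the following, for some $\Delta>0$.
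\begin{itemize}
\item[(C0)] There is a nonempty set $\cE\supset\cD$ with $|\cE|\le d_n<p$ and $\min_{j\in\cE}\omega_j^\circ-\max_{j\notin\cE}\omega_j^\circ\ge K\Delta$.
\end{itemize}
Yan \& Tang (2016) assume the following two conditions, the first of which implies (C0).
\begin{itemize}
\item[(C1)] For such a set $\cE$, $\min_{j\in\cE}\MV_j^{S_k}-\max_{j\notin\cE}\MV_j^{S_k}\ge\Delta$ for every $k$.
\item[(C2)] If $\PP(b_1\le Y<b_2)\le(1+\Delta)/S_{\min}$, then $|F_j(x|y_1)-F_j(x|y_2)|\le\Delta/8$ for all $j$, $x$ and $y_1,y_2\in[b_1,b_2)$, where $F_j(x|y)=\PP(X_j\le x\mid Y=y)$.
\end{itemize}

Condition (C2) is very restrictive. Applying it $S_{\min}$ times shows that $F_j(x|Y)$ ranges over an interval of length at most $S_{\min}\Delta/8$. Hence $\MV_j^S\le(S_{\min}\Delta/16)^2$ for all $j$ and $S$. Under (C0), some index satisfies $\Delta\le\MV_j^S\le1/4$, so $S_{\min}^2\ge256/\Delta\ge32^2$. Thus no distribution satisfies both (C1) and (C2) under full fusion.

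Our main theorem does not use (C2). For $z\ge1$ let
\[
r_n(z)=\sqrt{\frac{\log p+z}{n}}+\frac Mn+\frac{\log^2\{1+M(z/n)^{1/4}\}}{M}.
\]
Concavity of the logarithm gives $r_n(z)\le C\sqrt z\,r_n$.

\begin{theorem}
Consider full fusion with $3\le M\le n/4$. There is an absolute constant $C_0$ such that the following hold for every $z\ge1$ and every distribution with continuous $F_Y$.

{\rm(i)} $\PP\{\max_j|\widehat\omega_j-\omega_j^\circ|>C_0Kr_n(z)\}\le Ce^{-z}$.

{\rm(ii) (Sure Screening and Ranking Consistency)} If {\rm(C0)} holds with $\Delta>2C_0r_n(z)$, then
\[
\PP(\cD\subset\widehat\cD)\ge\PP\Big(\min_{j\in\cE}\widehat\omega_j>\max_{j\notin\cE}\widehat\omega_j\Big)\ge1-Ce^{-z}.
\]
In particular, both probabilities tend to one if $\Delta/r_n\to\infty$.
\end{theorem}

The second theorem covers arbitrary slice numbers, as in the original result.

\begin{theorem}
Let $2\le S_1,\ldots,S_K\le n/4$ and $z\ge1$.

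{\rm(i)} With probability at least $1-Ce^{-z}$,
\[
\max_j|\widehat\omega_j-\omega_j^\circ|\le CK\big\{\sqrt{(\log p+z)/n}+\bar S\sqrt{z/n}\big\}.
\]

{\rm(ii)} Under {\rm(C0)} and {\rm(C2)},
\[
\PP(\cD\not\subset\widehat\cD)\le\PP\Big(\max_j|\widehat\omega_j-\omega_j^\circ|\ge K\Delta/2\Big)\le Cp\exp(\bar S-cn\Delta^2).
\]

{\rm(iii)} With probability at least $1-Ce^{-z}$,
\[
\max_j|\widehat\omega_j^\circ-\omega_j^\circ|\le CK\big\{\sqrt{(\log p+z)/n}+\bar S/n\big\}.
\]
\end{theorem}

The bound (\ref{old}) is informative only if $n\Delta^2\ge cn^\kappa\log n$, and then the term $\bar S$ in part (ii) is negligible. With $\Delta\asymp n^{-\tau}$ and $\log p\asymp n^\xi$, the requirement $\xi+\kappa<1-2\tau$ of Yan \& Tang (2016) is therefore relaxed to $\max(\xi,\kappa)<1-2\tau$.

For the lower bounds, put
\[
q_n=\begin{cases}M^{-1}\log^2(1+Mn^{-1/4})&\text{for full fusion},\\ \min(M/\sqrt n,1)&\text{for a single slicing}.\end{cases}
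\]

\begin{theorem}
{\rm(Optimality)} Consider full fusion or a single slicing, and let $4\le p\le e^n$.

{\rm(i)} Let $2\le d_n\le p/2$ and $\Delta\le c\{\sqrt{\log(p/d_n)/n}+q_n\}$. For every rule $\widetilde\cD$ that selects at most $d_n$ predictors, there is a distribution satisfying {\rm(C0)}, with $|\cD|=2$ and continuous predictors, under which $\PP(\cD\subset\widetilde\cD)\le3/4$.

{\rm(ii)} With the supremum over all distributions with continuous $F_Y$, every estimator $\widetilde\omega$ satisfies
\[
\sup E\max_j|\widetilde\omega_j-\omega_j^\circ|\ge cK\big\{\sqrt{(\log p)/n}+q_n\big\}.
\]

{\rm(iii)} For full fusion and all $3\le M\le n/4$,
\[
cKr_n\le\sup E\max_j|\widehat\omega_j-\omega_j^\circ|\le CKr_n .
\]
\end{theorem}

If $M\le\sqrt{n\log p}$, the first term of $r_n$ dominates the second, so the fully fused estimator is minimax rate optimal. If also $2\le d_n\le\sqrt p$, then $r_n$ is the order of the smallest gap in (C0) at which any rule can guarantee screening with high probability. Theorem 2(iii) shows that $q_n$ is due entirely to not knowing the quantiles of $Y$.

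\section{An example}

Let $M\asymp n^\kappa$ and $4\le p\le e^n$. By Theorems 1--3, the worst-case expectation of $\max_j|\widehat\omega_j-\omega_j^\circ|/K$ has the order of $\sqrt{(\log p)/n}$ plus the entry below. Each statistic is compared with its own population index.
\begin{center}
\begin{tabular}{lccc}\hline\hline
&$0\le\kappa\le1/4$&$1/4<\kappa\le1/2$&$1/2<\kappa<1$\\ \hline
Single slicing&$n^{\kappa-1/2}$&$n^{\kappa-1/2}$&$1$\\
Full fusion&$n^{\kappa-1/2}$&$n^{-\kappa}\log^2n$&$n^{\kappa-1}$\\ \hline
\end{tabular}
\end{center}
Fusion changes the entry exactly when $\kappa>1/4$. Between $\kappa=1/4$ and $\kappa=1/2$, adding finer slicings reduces it. When $\log p=o(n)$, the fused index is uniformly consistent for all $M=o(n)$, while a single sliced index needs $M=o(\sqrt n)$.

For the recommended choice $M=\lceil n^{1/3}\rceil$, the entry is $n^{-1/3}\log^2n$ with fusion and $n^{-1/6}$ without it. Taking $z=cn\Delta^2-\log p$ in Theorem 1 gives, under (C0) alone,
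\[
\PP(\cD\subset\widehat\cD)\ge1-Cp\exp(-cn\Delta^2)\qquad\text{whenever }\Delta\ge Cn^{-1/3}\log^2n .
\]
(The bound is trivial if $z<1$.) For a fixed gap, this allows $\log p=o(n)$.

\section{Discussion}

We have obtained the sharp worst-case rate of the FMV filter for a continuous response, with no other distributional assumption. The constants have not been optimized, and three limits of the optimality statement should be noted. First, the term $M/n$ is a bias of the FMV statistic, and we do not claim that every procedure incurs it. Second, the screening lower bound $q_n$ concerns (C0). Under the stronger condition (C1) with $S_{\min}=3$, one can avoid it by using only the three-slice index, by Theorem 2(i). Third, the lower bounds use inactive predictors that are marginally dependent on $Y$, as (C0) and (C1) permit. Smaller signals may be detectable when all inactive predictors are independent of $Y$.

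\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Write $\ee(x)=\exp(2\pi ix)$ and $\psi(x)=x-\lfloor x\rfloor-1/2$. We complexify $\mathbb H$ when needed, and use the following standard results.
\begin{itemize}
\item The DKW inequality (Massart, 1990): $\PP(\sup|\widehat F-F|>x)\le2\exp(-2nx^2)$.
\item The bounded differences inequality (McDiarmid, 1989): if a function $Z$ of $m$ independent variables changes by at most $a$ when one of them changes, then $E\exp\{\lambda(Z-EZ)\}\le\exp(\lambda^2ma^2/8)$ for real $\lambda$.
\item Van der Corput's lemma (Stein, 1993, Ch.~VIII): if $\varphi$ is real and smooth with $|\varphi''|\ge\mu$ on an interval, then $|\int a\,\ee(\varphi)|\le C\mu^{-1/2}(\sup|a|+\int|a'|)$ on that interval.
\item Bernstein's inequality: a trigonometric polynomial $W$ of degree $m$ satisfies $\int_0^1\|W'\|\le Cm\int_0^1\|W\|$. It holds for vector coefficients because $W'$ is the convolution of $W$ with a scalar kernel of $L^1$ norm $O(m)$.
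\item Jackson's kernel (DeVore \& Lorentz, 1993, Ch.~7): there is a probability density on $[-1/2,1/2]$ that is a trigonometric polynomial of degree at most $M$ and has first absolute moment $O(1/M)$.
\end{itemize}
Since $\int_0^1|\psi(x+h)-\psi(x)|dx\le2|h|$, convolving $\psi$ with Jackson's kernel gives
\begin{equation}\label{jack}
\psi_M(x)=\sum_{0<|k|\le M}\alpha_k\ee(kx),\qquad|\alpha_k|\le\frac1{|k|},\qquad\int_0^1|\psi-\psi_M|\le\frac CM .
\end{equation}

\pf{Lemma 1(i)}
Let $f=\Phi'$ and $h=v-u$. The quantities $A_S$ and $B_S$ are the integrals of $\langle f(u),f(v)\rangle$ against the kernels $SI(\lfloor Su\rfloor=\lfloor Sv\rfloor)$ and $S(1-S|h|)_+$. For $0<h<1/S$ the indicator equals $1-Sh+\psi(Sv)-\psi(Su)$. Hence
\[
A_S-B_S=2\iint_{0<h<1/S}\langle f(u),f(v)\rangle\,S\{\psi(Sv)-\psi(Su)\}\,du\,dv .
\]
Adding the terms $S=1,2$ and replacing $\psi$ by $\psi_M$ changes $T$ by $O(1)$. By (\ref{jack}) and complex conjugation, it suffices to prove $|I_k|\le C\log M$ for $1\le k\le M$, where
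\[
I_k=\iint_{h>0}\langle f(u),f(v)\rangle\sum_{1\le S\le\min(M,1/h)}S\{\ee(kSv)-\ee(kSu)\}\,du\,dv .
\]
For $|x|\le1/2$ we have $|\sum_{S\le M}S\ee(Sx)|\le CM\min(M,1/|x|)$. So the region $h\le1/M$ contributes $O(\log M)$.

Let $1/M<h\le1$. The function $s\mapsto s\{\ee(ksv)-\ee(ksu)\}$ is smooth and vanishes at both ends of $[0,1/h]$. By Poisson summation, the inner sum in $I_k$ equals
\[
h^{-2}\sum_{l\in\mathbb Z}\{\Lambda(z_l+k)-\Lambda(z_l)\},\qquad z_l=\frac{ku-l}h,
\]
where
\[
\Lambda(z)=\int_0^1s\,\ee(sz)\,ds=\frac{\ee(z)}{2\pi iz}+\frac{\ee(z)-1}{4\pi^2z^2}.
\]
Write $\Lambda=\Lambda_0+\Lambda_1$ with $\Lambda_0(z)=(2\pi iz)^{-1}\ee(z)I(1<|z|<k/4)$. Then
\[
\Lambda_1(z)=(2\pi i)^{-1}\ee(z)\mu(z)+O\{(1+z^2)^{-1}\},\qquad\mu(z)=z^{-1}I\{|z|\ge\max(1,k/4)\}.
\]
The total variation of $\mu$ is at most $16/k$, and $\ee(z+k)=\ee(z)$. Thus $\rho(z)=|\Lambda_1(z+k)-\Lambda_1(z)|$ has $\int\rho\le C$. Since $\int_0^1\sum_l\rho(z_l)\,du=h\int\rho$, the contribution of $\Lambda_1$ to $I_k$ is at most $C\int_{1/M}^1dh/h=C\log M$.

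It remains to treat $\Lambda_0$. The reflection $(u,v,l)\mapsto(1-v,1-u,k-l)$ turns $\Lambda_0(z_l+k)$ into $\overline{\Lambda_0(z_l)}$, so we need only consider the terms $\Lambda_0(z_l)$. Put $x=l/k$ and $u=x+sh$. The $l$th term is $J_x/(2\pi ik)$, where
\[
J_x=\int_{1/k<|s|<1/4}\frac{\ee(ks)}s\int_{1/M}^\infty\langle f(x+sh),f(x+(1+s)h)\rangle\frac{dh}h\,ds .
\]
This vanishes unless $-1/4\le x\le5/4$, which leaves $O(k)$ values of $l$. It is therefore enough to show $|J_x|\le C\log M$ for such $x$.

Substitute $e^y=(1+s)h$, and replace the lower limit $(1+s)/M$ of $e^y$ by $1/M$. The error is at most $\int_{|s|<1/4}|\log(1+s)/s|\,ds\le C$. Treat the two signs of $s$ separately and set $s/(1+s)=\pm e^w$, so that $ds/dw=s(1+s)$. Up to sign, each part becomes
\begin{equation}\label{conv}
\iint m(w)\langle a(y+w),b(y)\rangle\,dy\,dw .
\end{equation}
Here $m(w)=(1+s)\ee(ks)I(1/k<|s|<1/4)$, and
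\[
a(y)=f(x\pm e^y)I\{(2kM)^{-1}\le e^y\le2\},\qquad b(y)=f(x+e^y)I\{M^{-1}\le e^y\le2\}.
\]
The squared $L^2$ norms of $a$ and $b$ are $O(\log M)$. Moreover,
\[
|d^2s/dw^2|=|s(1+s)(1+2s)|\ge3|s|/8 .
\]
By van der Corput's lemma, the range $2^\nu\le k|s|<2^{\nu+1}$ contributes $O(2^{-\nu/2})$ to the Fourier transform of $m$, uniformly in the frequency. Summing over $\nu\ge0$ shows that this transform is bounded. By Plancherel's theorem, (\ref{conv}) is $O(\log M)$. \hfill$\Box$

\pf{Lemma 1(ii)}
Put $G=\widetilde\Phi-\Phi$, $J=\widetilde\Phi+\Phi$ and $D_S(u)=S\{2J(u)-J(u-1/S)-J(u+1/S)\}$. Uniformly in $u$,
\[
\|D_S\|\le C,\qquad\|D_{S+1}-D_S\|\le C/S,\qquad\|D_S'\|\le CS .
\]
Summation by parts gives $T(\widetilde\Phi)-T(\Phi)=\sum_{S=3}^M\epsilon_S(D_S)$, where
\[
\epsilon_S(D)=\sum_g\langle G,D\rangle(g/S)-S\int\langle G,D\rangle=\int\psi(Su)\langle G,D\rangle'(u)\,du .
\]
The first expression shows that $|\epsilon_S(D)|\le CS\delta\sup\|D\|$. The total is thus $O(R^2)$, which settles the case $R\le2$. Assume $R>2$.

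\emph{Step 1: smoothing in $S$.} The terms with $S\le M/R$ add up to $O(1)$. For $S\in\mathbb Z$ let
\[
d_S=D_SI(M/R<S\le M),\qquad b=\lceil M/R^3\rceil,\qquad \bar d_S=\frac1b\sum_{\nu=0}^{b-1}d_{S-\nu}.
\]
Then $\sum_S\sup\|d_{S+1}-d_S\|\le C\log R$; in this proof $\sum_S$ now runs over all integers. Replacing $d_S$ by $\bar d_S$, which vanishes unless $1\le S\le2M$, costs at most $CM\delta b\log R\le C$. Since $|\langle G,\bar d_S\rangle'|\le C(1+M\delta)\le C$, replacing $\psi$ by $\psi_M$ also costs $O(1)$. Therefore
\begin{equation}\label{modes}
|T(\widetilde\Phi)-T(\Phi)|\le C+\sum_{k=1}^M\frac{2|N_k|}k,\qquad N_k=\sum_S\int\ee(kSu)\langle G,\bar d_S\rangle'\,du .
\end{equation}

\emph{Step 2: two trigonometric polynomials.} Let
\[
W_u(x)=\sum_S\bar d_S(u)\ee(Sx),\qquad W_u^*(x)=\sum_S\frac SM\bar d_S(u)\ee(Sx).
\]
We claim that, for $|x|\le1/2$,
\begin{equation}\label{W}
\|W_u(x)-W_v(x)\|\le CM^2|u-v|,\quad\|W_u(x)\|\le\frac{C\log R}{bx^2},\quad\int_{-1/2}^{1/2}\|W_u\|\le C\log R,
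\end{equation}
and likewise for $W^*$. The first bound follows from $\|\bar d_S'\|\le CM$. Since $\bar d_S-\bar d_{S-1}=(d_S-d_{S-b})/b$, the norms of the second differences of either coefficient sequence sum to at most $C(\log R)/b$. This gives the second bound.

For the third, the regions $|x|\le1/M$ and $|x|>1/b$ contribute $O(1)$ and $O(\log R)$. The rest is covered by $O(\log R)$ shells $X\le|x|\le2X$. On each shell use $\|W_u(x)\|\le\|\sum_Sd_S(u)\ee(Sx)\|$. Bound the terms with $S\le1/X$ trivially and sum the others by parts, to get
\[
\|W_u(x)\|\le\frac CX\Big\{1+\Big\|\sum_{S>1/X}a_S\ee(Sx)\Big\|\Big\},\qquad\|a_S\|\le C/S,
\]
with $a_S$ not depending on $x$. By Cauchy--Schwarz and Parseval, the last norm has integral $O(X^{1/2}X^{1/2})$ over the shell. Each shell thus contributes $O(1)$. This proves the third bound for $W$, and Bernstein's inequality gives it for $W^*$.

Now write $u=(l+x)/k$ with $l\in\mathbb Z$ and $|x|\le1/2$. For $|x|>1/b$ use the second bound in (\ref{W}). For $|x|\le1/b$ replace $W_u$ by $W_{l/k}$ and use the other two. This yields
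\[
\int_{-1}^2\{\|W_u(ku)\|+\|W_u^*(ku)\|\}\,du\le C\beta_k,\qquad\beta_k=\log R+R^6/k .
\]

\emph{Step 3: summing over $k$.} Integration by parts gives $|N_k|\le CkM\delta\beta_k=CkR^2\beta_k/M$. Alternatively, apply the product rule in $N_k$. The term containing $G'$ is at most $C\beta_k$. For the other term, the definition of $\bar d_S$ gives
\[
\Big\|\sum_S\bar d_S'(u)\ee(Sx)\Big\|\le CM^2\min\{1,(b|x|)^{-1}\},\qquad|x|\le1/2 .
\]
That term is thus at most $C\delta M^2(\log M)/b\le CR^5(\log M)/M\le C$. Hence (\ref{modes}) is bounded by
\[
C+C\sum_{k=1}^M\beta_k\min\Big(\frac{R^2}M,\frac1k\Big)\le C\log^2R+\frac{CR^8\log M}M\le C\log^2R .\tag*{$\Box$}
\]

\pf{Lemma 1(iii)}
Write $G_\sigma=G(\cdot-\sigma)$ and $L(G)=\sum_S(S/M)\sum_gG(g/S)$, where $\sum_S$ is again over the slice numbers. Call a real function $G$ admissible if it is 1-Lipschitz, vanishes off $[0.2,0.6]$, and satisfies $|G|\le1/M$.

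\emph{Step 1: it suffices to bound $|L(G)-L(G_\sigma)|$ from below for an admissible $G$.} Let $H$ equal $1/M$ on $[0.2,0.6]$, vanish off $[0.1,0.7]$, and be linear in between. The four functions $(H\pm G)(u)\sin(\pi Mu)$ and $(H\pm G)(u)\cos(\pi Mu)$ are $C$-Lipschitz. A signed sum of their squares is $4HG=4G/M$. So one of them, say $\Psi$, satisfies
\[
|L(\Psi^2)-L(\Psi_\sigma^2)|\ge|L(G)-L(G_\sigma)|/M .
\]
Obtain $\Phi$ by multiplying $\Psi$ by independent random signs on the intervals between consecutive zeros of its trigonometric factor. This preserves the Lipschitz constant. The intervals have length $1/M\le1/S$, so $E\Phi(u)\Phi(u+1/S)=0$. Hence $E\sum_SA_S(\Phi_\sigma)=2ML(\Psi_\sigma^2)$ for every $\sigma$. Some choice of signs therefore gives
\[
\Big|\sum_S\{A_S(\Phi)-A_S(\Phi_\sigma)\}\Big|\ge2|L(G)-L(G_\sigma)| .
\]
Dividing $\Phi$ by an absolute constant makes it 1-Lipschitz.

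\emph{Step 2: a single slicing, and full fusion with bounded $R$.} Take $\sigma=\min\{\delta,1/(4M)\}$ for a single slicing and $\sigma=\min\{\delta,1/(4M^2)\}$ for full fusion. Distinct cut points $g/S$ are then at least $4\sigma$ apart. Let $G(u)=\sum_x(\sigma-|u-x|)_+$, summed over the distinct cut points $x\in[1/4,1/2]$. Then $G$ is admissible and $L(G_\sigma)=0$. Each slicing has at least $cS$ cut points in $[1/4,1/2]$. Thus $L(G)\ge cM\sigma$ for a single slicing, as required. For full fusion, $L(G)\ge cM^2\sigma\ge c\min(R^2,1)$. This suffices if $R\le R_0$, for any absolute constant $R_0$.

\emph{Step 3: full fusion with $R>R_0$.} Let $Z=\lfloor R^{1/4}\rfloor$. For each reduced fraction $a/q\in[1/4,1/2]$ with $M/R\le q\le M/\sqrt R$, define
\[
G\Big(\frac aq+\frac z{qM}\Big)=\frac{\sin2\pi z}{2\pi qM},\qquad1\le z\le Z,
\]
and let $G=0$ elsewhere. These intervals are disjoint, since any other such fraction is at distance at least $\sqrt R/(qM)$ from $a/q$. Also $Z/(qM)\le1/q\le\sqrt\delta\le0.1$. So $G$ is admissible.

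We compute the contribution to $L(G)$ of the interval at $a/q$. With $l=gq-aS$, the point $g/S$ corresponds to $z=lM/S$. It lies in the interval exactly when $1\le l\le Z$ and $lM/Z\le S\le M$; note that $M/Z\ge3$. For fixed $l$, the values of $S$ form one residue class modulo $q$. The summand is
\[
\frac SM\cdot\frac{\sin(2\pi lM/S)}{2\pi qM}.
\]
As a function of $S\in[lM/Z,M]$, its supremum and total variation are $O\{Z/(qM)\}$. Up to an error of that order, its sum over the residue class is $1/q$ times its integral. Since $Z^2/(qM)\le q^{-2}$, the contribution of the interval is
\[
\frac1{2\pi q^2}\int_1^Z\Big(\sum_{1\le l\le z}l^2\Big)\frac{\sin2\pi z}{z^3}\,dz+O(q^{-2})=\frac1{q^2}\Big\{\frac{\log Z}{4\pi^2}+O(1)\Big\}.
\]
Here we used $\sum_{1\le l\le z}l^2=z^3/3-z^2\psi(z)+O(z)$ and $\int_0^1\psi(z)\sin(2\pi z)\,dz=-1/(2\pi)$.

By M\"obius inversion, the number of numerators $a$ for a given $q$ is $\varphi(q)/4+O\{d(q)\}$, where $\varphi$ is Euler's function and $d$ counts divisors. Recall that $\sum_{q\le x}\varphi(q)/q^2=6\pi^{-2}\log x+O(1)$ and $\sum_qd(q)/q^2<\infty$. It follows that $L(G)\ge c\log^2R$ if $R_0$ is large.

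Finally, $G$ integrates to zero over each of its periods, so its primitive is bounded by $\max_q(qM)^{-2}\le\delta/M^2$. Hence $|\delta^{-1}\int_0^\delta G_\sigma\,d\sigma|\le2/M^2$. There are at most $M^2$ pairs $(g,S)$ with $0<g<S\le M$, so the average of $L(G_\sigma)$ over $\sigma\in[0,\delta]$ is at most $2$. Some $\sigma$ therefore gives $L(G)-L(G_\sigma)\ge c\log^2R-2$, which suffices for large $R_0$. \hfill$\Box$

\medskip
For the next three lemmas fix $j$, and take $\zeta$, $f$ and $\Phi$ as in Section 2.1. Let $\zeta_{(r)}$ be the value of $\zeta$ for the observation with the $r$th smallest response. Define $\widehat f=\zeta_{(r)}$ on $[(r-1)/n,r/n)$ and $\widehat f=0$ off $[0,1)$, and put $\widehat\Phi(u)=\int_{-\infty}^u\widehat f$. Let $Q(u)=U_{(\lceil nu\rceil)}$ on $(0,1)$ and $Q(u)=u$ elsewhere.

For a partition $\Pi$ of $[0,1]$ into intervals $I_g$, let $A_\Pi(f)=\sum_g|I_g|\,\|m_g\|^2$, where $m_g$ is the mean of $f$ on $I_g$. For any $f$ with $\|f\|\le1$,
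\begin{equation}\label{anova}
\int_0^1\|f\|^2-A_\Pi(f)=\min_{\|c_g\|\le1}\sum_g\int_{I_g}\|f-c_g\|^2 .
\end{equation}
The integrands lie in $[0,4]$. So two partitions with the same number of cut points, $b_g$ and $b_g'$, satisfy
\begin{equation}\label{move}
|A_\Pi(f)-A_{\Pi'}(f)|\le4\sum_g|b_g-b_g'| .
\end{equation}

\begin{lemma}
$|\widehat{\MV}_j^S-A_S(\widehat\Phi)|\le3\sup|\widehat F_j-F_j|+4S/n$.
\end{lemma}

\pf{Lemma 2}
The function $\sum_g\widehat p_g(\widehat F_{jg}-\widehat F_j)^2=\sum_g\widehat p_g\widehat F_{jg}^2-\widehat F_j^2$ is a difference of two nondecreasing functions with values in $[0,1]$. Integrating it against $F_j$ instead of $\widehat F_j$ costs at most $2\sup|\widehat F_j-F_j|$. Centering at $F_j$ then adds $\|\widehat F_j-F_j\|^2$. Hence
\begin{equation}\label{center}
\Big|\widehat{\MV}_j^S-\sum_g\widehat p_g\|\widehat F_{jg}-F_j\|^2\Big|\le3\sup|\widehat F_j-F_j| .
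\end{equation}
The sum here is $A_\Pi(\widehat f)$ for the cut points $(\lceil ng/S\rceil-1)/n$. Apply (\ref{move}). \hfill$\Box$

\begin{lemma}
For $t>0$, with probability at least $1-2e^{-t}$,
\[
\Big|\frac1K\sum_S\{B_S(\widehat\Phi)-B_S(\Phi)\}\Big|\le C\big(\sqrt{t/n}+\bar S/n\big).
\]
\end{lemma}

The statistic $B_S(\widehat\Phi)$ is related to the rank correlations of Chatterjee (2021) and Lin \& Han (2023). As in the former paper, concentration comes from bounded differences.

\pf{Lemma 3}
We have $B_S(\widehat\Phi)=\int\|m(u)\|^2du$, where $m(u)$ is the mean of $\widehat f$ on $[u,u+1/S]$. Delete one cell $[a,a+1/n)$ from $\widehat f$, shift the part on its right to close the gap, and call the new window means $\widetilde m$. Then $\widetilde m(u)=m(u)$ for $u\le a-1/S$, and $\widetilde m(u)=m(u+1/n)$ for $u\ge a$. In between, $\|\widetilde m-m\|\le2S/n$. So deletion changes $B_S$ by at most $5/n$, and replacing one observation changes it by at most $10/n$. The same holds for the average over $S$. By bounded differences, it remains to show that the bias of $B_S(\widehat\Phi)$ is $O(S/n)$.

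Let $w(h)=S(1-Sh)_+$. This function is bounded by $S$, is $S^2$-Lipschitz, and vanishes for $h\ge1/S$. Comparing cell by cell gives
\[
B_S(\widehat\Phi)=\frac1{n^2}\sum_{r\ne s}\langle\zeta_{(r)},\zeta_{(s)}\rangle\,w\Big(\frac{|r-s|-1}{n-2}\Big)+O(S/n).
\]
Indeed, only $O(n^2/S)$ pairs matter, and the argument of $w$ moves by at most $2/n$. Given two observations with $U$-values $u$ and $v$, the number of observations between them is ${\rm Bin}(n-2,|u-v|)$. So the main term has expectation
\[
\frac{n-1}n\iint\langle f(u),f(v)\rangle\,\bar w(|u-v|)\,du\,dv,\qquad\bar w(h)=Ew\Big\{\frac{{\rm Bin}(n-2,h)}{n-2}\Big\}.
\]
Since $w$ is convex, $\bar w\ge w$. Since $w$ is nonincreasing, the beta integral gives
\[
\int_0^1\bar w=\frac1{n-1}\sum_{\nu=0}^{n-2}w\Big(\frac\nu{n-2}\Big)\le\frac S{n-1}+\int_0^1w .
\]
Thus $\int_0^1|\bar w-w|\le S/(n-1)$. As $B_S(\Phi)=\iint\langle f(u),f(v)\rangle w(|u-v|)\,du\,dv\le1$, the claim follows. \hfill$\Box$

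\begin{lemma}
Fix $0=u_0<\cdots<u_m=1$, and let $\nabla_g$ denote the increment over $[u_{g-1},u_g]$. Put
\[
V=\sum_{g=1}^m\big\{\|\nabla_g(\widehat\Phi-\Phi\circ Q)\|+|\nabla_gQ-(u_g-u_{g-1})|\big\}.
\]
Let $\bar V$ and $\bar m$ be the averages of $V$ and $m$ under a nonrandom probability distribution on such grids. Then $\PP\{\bar V>C\sqrt{(\bar m+t)/n}\}\le e^{-t}$ for $t>0$.
\end{lemma}

\pf{Lemma 4}
Let $\rho_g=\lceil nu_g\rceil$ for $g<m$ and $\rho_m=n+1$. With $U_{(0)}=0$ and $U_{(n+1)}=1$, we have $Q(u_g)=U_{(\rho_g)}$. Put $\nu_g=\rho_g-\rho_{g-1}$ and $\ell_g=\nabla_gQ$. Let $m_g$ be the mean of $f$ on $[Q(u_{g-1}),Q(u_g)]$, or zero if $\nu_g=0$, so that $\nabla_g(\Phi\circ Q)=\ell_gm_g$. Rounding affects a bounded number of cells in each interval, so
\[
nV\le\sum_g\|Z_g\|+2\sum_g|(n+1)\ell_g-\nu_g|+Cm,\qquad Z_g=\sum_{\rho_{g-1}<r<\rho_g}(\zeta_{(r)}-m_g).
\]
Condition on the $U_{(\rho_g)}$. The unordered observations strictly between consecutive ones are then independent samples from the corresponding conditional laws. So the $Z_g$ are conditionally independent, and $\|Z_g\|$ has conditional mean at most $\sqrt{\nu_g}$. For $\lambda\ge0$, bounded differences gives
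\[
E\exp\Big(\lambda\sum_g\|Z_g\|\Big)\le\prod_g\exp(\lambda\sqrt{\nu_g}+\lambda^2\nu_g/2)\le\exp\{m/2+\lambda^2(n+1)\}.
\]
Next, represent $\ell_g$ as $\gamma_g/\sum_{g'}\gamma_{g'}$, with independent gamma variables $\gamma_g$ of shape $\nu_g$ and unit scale. Then $\sum_g|(n+1)\ell_g-\nu_g|\le2\sum_g|\gamma_g-\nu_g|$. Also $E\exp(\lambda|\gamma_g-\nu_g|)\le2\exp(\lambda^2\nu_g)$ for $0\le\lambda\le1/2$.

By Cauchy--Schwarz, $E\exp(\lambda nV)\le\exp\{C(m+\lambda^2n)\}$ for $0\le\lambda\le c$. By H\"older's inequality, the same holds with $\bar V$ and $\bar m$. If $\bar m+t\le n$, apply Markov's inequality with $\lambda=c\sqrt{(\bar m+t)/n}$. Otherwise use $V\le4$. \hfill$\Box$

\medskip
Below, $V_{S,\theta}$ denotes $V$ for the grid formed by $0$, $1$ and the points $(g+\theta)/S$ between them. This grid has $m\le S+1$.

\pf{Theorem 1}
Both $\widehat\omega_j$ and $\omega_j^\circ$ lie in $[0,K]$, so we may assume $z\le n$. Put $t=z+\log p$, $\delta=\sqrt{z/n}$ and $R=M\sqrt\delta$, and note that $K\ge M/3$. Combine Lemmas 2 and 3, the DKW inequality and a union bound. With probability at least $1-Ce^{-z}$, for all $j$,
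\begin{equation}\label{split}
\frac{|\widehat\omega_j-\omega_j^\circ|}K\le C\Big(\sqrt{\frac tn}+\frac Mn\Big)+\frac{|T(\widehat\Phi)-T(\Phi)|}K .
\end{equation}
If $R>M^{1/20}$, then $\log M\le20\log(1+R)$, and part (i) follows from Lemma 1(i).

Suppose $R\le M^{1/20}$. We replace $Q$ by a Lipschitz function so that Lemma 1(ii) applies. For $0\le r<s\le n+1$ and $0<x<1$,
\[
\PP(U_{(s)}-U_{(r)}>x)=\PP\{{\rm Bin}(n,x)<s-r\}\le2^{s-r}e^{-nx/2}.
\]
Take a union bound over $r,s$ and use the DKW inequality. With probability at least $1-Ce^{-z}$,
\[
\sup_u|Q(u)-u|\le\delta,\qquad0\le Q(v)-Q(u)\le2(v-u)+\eta\quad(u<v),
\]
where $\eta=C(z+\log n)/n$. This event does not depend on $j$. On it, the function
\[
\phi(u)=\inf_v\{Q(v)+2|u-v|\}
\]
is 2-Lipschitz, with $|\phi(u)-u|\le\delta$ and $|\phi-Q|\le\eta$. So $\widetilde\Phi=\Phi\circ\phi$ satisfies the hypotheses of Lemma 1(ii), and
\begin{equation}\label{one}
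|T(\widetilde\Phi)-T(\Phi)|\le C\log^2(1+R).
\end{equation}

Over an interval of length $1/S$, the increments of $\widehat\Phi$ and $\widetilde\Phi$ have norms at most $1/S$ and $2/S$. Moreover, $\widetilde\Phi-\Phi\circ Q$ is bounded by $\eta$ and vanishes off $[-1,2]$, while $\widehat\Phi-\Phi\circ Q$ is constant on each side of $[0,1]$. Therefore
\[
|A_S^\theta(\widehat\Phi)-A_S^\theta(\widetilde\Phi)|\le3V_{S,\theta}+CS\eta .
\]
Apply Lemma 4 to the average over $S$, once with $\theta=0$ and once with $\theta$ uniform. With probability at least $1-Ce^{-z}$, for all $j$,
\begin{equation}\label{two}
|T(\widehat\Phi)-T(\widetilde\Phi)|/K\le C\big(\sqrt{t/n}+\sqrt{M/n}+M\eta\big).
\end{equation}
We have $n^{-1/2}\le\delta\le1/M$, $\eta\le C\delta^{3/2}$ and $R^2\le\sqrt M$. Hence
\[
\sqrt{M/n}+M\eta\le C\sqrt M\,\delta=\frac{CR^2}{M^{3/2}}\le\frac{C\min(R^2,1)}M\le\frac{C\log^2(1+R)}M .
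\]
Now (\ref{split})--(\ref{two}) prove part (i).

Under (C0), the inequality $\max_j|\widehat\omega_j-\omega_j^\circ|<K\Delta/2$ ranks every member of $\cE$ above every other predictor. Since $|\cE|\le d_n$, it implies $\cD\subset\cE\subset\widehat\cD$. This proves part (ii). \hfill$\Box$

\pf{Theorem 2}
Let $\widehat\Pi$ be the partition with cut points $Q(g/S)$. Denote its cell lengths by $\ell_g$ and the cell means of $f$ by $m_g$. Then
\[
|A_S(\widehat\Phi)-A_{\widehat\Pi}(f)|\le\sum_g\big\{2\|\nabla_g\widehat\Phi-m_g/S\|+|\ell_g-1/S|\big\}\le3V_{S,0}.
\]
By (\ref{move}), $|A_{\widehat\Pi}(f)-\MV_j^S|\le4S\sup_u|Q(u)-u|$. Apply Lemmas 2 and 4 with $t=z+\log p$, and the DKW inequality to each $\widehat F_j$ and once to $Q$. This gives part (i).

Under (C2), $\|f(u)-f(v)\|\le\Delta/4$ whenever $u,v\in(0,1)$ and $|u-v|\le2/S$. Cells of length at most $2/S$ thus contribute at most $\Delta^2/16$ in total to (\ref{anova}). A longer cell contributes at most $\ell_g\le2|\ell_g-1/S|$. Applying this to both $\widehat\Pi$ and the oracle partition gives $|A_{\widehat\Pi}(f)-\MV_j^S|\le\Delta^2/16+2V_{S,0}$. Hence, with probability at least $1-Cpe^{-t}$,
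\[
\max_j|\widehat\omega_j-\omega_j^\circ|/K\le\Delta^2/16+C\sqrt{(\bar S+t)/n}.
\]
Since $\Delta\le1/4$, part (ii) follows with $t=cn\Delta^2-\bar S$. It is trivial if this $t$ is not positive.

For part (iii), inequality (\ref{center}) also holds for the oracle slices, with empty slices omitted. If $g(i)$ is the oracle slice of observation $i$, the sum in (\ref{center}) equals
\[
\frac1n\sum_i\|\zeta_i\|^2-\min_{\|c_g\|\le1}\frac1n\sum_i\|\zeta_i-c_{g(i)}\|^2 .
\]
This changes by at most $5/n$ when one observation changes. Conditioning on the slice counts shows that its mean lies between $\MV_j^S$ and $\MV_j^S+S/n$. Apply bounded differences to the average over $S$, then the DKW inequality and a union bound. \hfill$\Box$

\pf{Theorem 3}
We use the standard reduction to finitely many nearby distributions (Tsybakov, 2009, Ch.~2).

\emph{The model.} Let $Y$ have a positive density on $[0,1]$, bounded by $2$, and let $N$ be a large multiple of $5$. Put $X_1=\lceil NY\rceil+\varepsilon_1$ and $X_j=Z_j+\varepsilon_j$ for $j\ge2$. The $\varepsilon_j$ are uniform on $(0,1)$, independent of each other and of all other variables. Given $Y$, the $Z_j$ are independent Bernoulli variables with means $1/2+h_j(Y)$, where $|h_j|\le1/4$. We call $h_j$ the profile of $X_j$.

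Let $\mathcal G_S$ be the $\sigma$-field of the oracle slices. Integrating separately over $x\in[0,1]$ and $x\in[1,2]$ gives
\begin{equation}\label{profile}
\MV_j^S=\tfrac13{\rm var}\,E\{h_j(Y)\mid\mathcal G_S\}\le1/48,\qquad j\ge2 .
\end{equation}
Since $|F_1(X_1)-U|\le2/N$, we have $\MV_1^S\to(1-1/S)/6\ge1/12$ as $N\to\infty$. So $X_1$ has the largest index. Suppose that exactly one profile $h_j$ fails to be constant on the cells $((i-1)/N,i/N]$. Then Bayes' formula gives $\cD=\{1,j\}$.

We shall construct a law $P_0$ and laws $P_j$, $j\in\mathcal J\subset\{2,\ldots,p\}$, such that $P_j$ satisfies (C0) with $\cD=\{1,j\}$. As $|\widetilde\cD|\le d_n$, some $j\in\mathcal J$ has $P_0^n(\{1,j\}\subset\widetilde\cD)\le(d_n-1)/|\mathcal J|$. For this $j$, Cauchy--Schwarz gives
\begin{equation}\label{cs}
P_j^n(\cD\subset\widetilde\cD)\le\Big[\exp\{n\chi^2(P_j\|P_0)\}\,\frac{d_n-1}{|\mathcal J|}\Big]^{1/2}.
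\end{equation}
It suffices to treat the two terms of the bound in part (i) separately. Write $h_*(y)=I(y>0.8)$.

\emph{The dimension term.} Under $P_0$, let $Y$ be uniform and let all profiles equal $h_*/5$. Take $\mathcal J=\{2,\ldots,p\}$. Obtain $P_j$ by adding $\epsilon y$ to $h_j(y)$, where $\epsilon^2=\log(p/d_n)/(400n)\le1/400$. Since $E(Y\mid\mathcal G_S)\ge Y-1/4$,
\[
{\rm cov}\big[E\{h_*(Y)\mid\mathcal G_S\},E(Y\mid\mathcal G_S)\big]=E\big[h_*(Y)\{E(Y\mid\mathcal G_S)-1/2\}\big]\ge0.01 .
\]
By (\ref{profile}), $P_j$ satisfies (C0) with $\cE=\{1,j\}$ and gap $\epsilon/750$. Also $\chi^2(P_j\|P_0)\le5\epsilon^2$. So (\ref{cs}) is at most $(d_n/p)^{79/160}<3/4$.

\emph{The quantile term.} Take $\Phi$ and $\sigma$ from Lemma 1(iii) with $\delta=1/(100\sqrt n)$. Let $\mu_0$ be the uniform law. Let $\mu_1$ have density $1+10\sigma$ on $[0,0.1]$, $1-10\sigma$ on $[0.7,0.8]$, and $1$ elsewhere in $[0,1]$. Then $\chi^2(\mu_1\|\mu_0)=20\sigma^2\le1/(500n)$. Under $\mu_1$, we have $U=Y+\sigma$ for $Y\in[0.1,0.7]$ and $U=Y$ for $Y\ge0.8$.

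By (\ref{profile}), when $Y\sim\mu_i$ the profile $\Phi'/40$ gives $\omega_j^\circ/K$ the value
\[
v_i=\frac1{4800K}\sum_SA_S(\Phi(\cdot-i\sigma)),\qquad i=0,1 .
\]
These values lie in $[0,1/4800]$, and $|v_0-v_1|\ge cq_n$ by Lemma 1(iii).

The profile $h_*$ has the same index under both laws. The slices that meet $\{Y>0.8\}$ have total probability at most $0.7$, so Cauchy--Schwarz gives
\[
{\rm var}\,E\{h_*(Y)\mid\mathcal G_S\}\ge0.04/0.7-0.04>0.017 .
\]
As $0.017/75>1/4800$, there is $b\in[0,1/5]$ for which the profile $bh_*$ gives $\omega_j^\circ/K=(v_0+v_1)/2$.

Choose disjoint sets $\mathcal J',\mathcal J''\subset\{2,\ldots,p\}$ of size $d_n-1$, and let $\mathcal J$ be their union. Assign the profile $\Phi'/40$ to $\mathcal J'$, the profile $bh_*$ to $\mathcal J''$, and zero to the remaining predictors. Under one of $\mu_0,\mu_1$, the set $\{1\}\cup\mathcal J'$ leads all other predictors by a gap of at least $|v_0-v_1|/2$. Under the other, $\{1\}\cup\mathcal J''$ does. Replace $\Phi'$ by its averages over the $N$ cells. These converge to $\Phi'$ in $L^2$, so for large $N$ the gaps exceed $|v_0-v_1|/3$.

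Let $P_0$ be this model with $Y\sim\mu_0$. For $j\in\mathcal J$, let $P_j$ use the law of $Y$ that favours the group of $j$, and add $\epsilon y$ to $h_j(y)$. For small enough $\epsilon>0$, $P_j$ has $\cD=\{1,j\}$, satisfies (C0) with gap $|v_0-v_1|/4$, and has $\chi^2(P_j\|P_0)\le1/(100n)$. So (\ref{cs}) is at most $(e^{0.01}/2)^{1/2}<3/4$. This proves part (i).

\emph{Estimation.} Apply part (i), with $d_n=2$ and the largest permitted $\Delta$, to the rule that keeps the two largest $\widetilde\omega_j$. Under some distribution, $\max_j|\widetilde\omega_j-\omega_j^\circ|\ge K\Delta/2$ with probability at least $1/4$. This gives part (ii).

The upper bound in part (iii) follows by integrating Theorem 1(i), since $r_n(z)\le C\sqrt z\,r_n$. For the lower bound, only the term $M/n$ remains. Let $X_j$ be continuous and independent of $Y$, so that $\omega_j^\circ=0$. The ranks of $X_j$ in each slice form a simple random sample from $\{1,\ldots,n\}$. The hypergeometric variance formula gives
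\[
E\,\widehat{\MV}_j^S=\frac{S-1}{n-1}\cdot\frac1n\sum_{r=1}^n\frac rn\Big(1-\frac rn\Big)=\frac{(S-1)(n+1)}{6n^2}.
\]
Hence $E\widehat\omega_j\ge cKM/n$. \hfill$\Box$

\section*{References}
\begin{description}
\item Chatterjee, S. (2021). A new coefficient of correlation. {\sl J. Am. Statist. Assoc.} {\bf 116}, 2009--2022.
\item Cheng, C., Li, R., \& Ke, Y. (2026). Model-free and distributionally robust feature screening with false discovery control for high-dimensional heterogeneous data. arXiv:2609.23635.
\item Cook, R. D., \& Zhang, X. (2014). Fused estimators of the central subspace in sufficient dimension reduction. {\sl J. Am. Statist. Assoc.} {\bf 109}, 815--827.
\item Cui, H., Li, R., \& Zhong, W. (2015). Model-free feature screening for ultrahigh dimensional discriminant analysis. {\sl J. Am. Statist. Assoc.} {\bf 110}, 630--641.
\item Deng, L., \& Zhang, Y. (2022). Model-free, monotone invariant and computationally efficient feature screening with data-adaptive threshold. arXiv:2207.13522.
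\item Dette, H., Siburg, K. F., \& Stoimenov, P. A. (2013). A copula-based non-parametric measure of regression dependence. {\sl Scand. J. Statist.} {\bf 40}, 21--41.
\item DeVore, R. A., \& Lorentz, G. G. (1993). {\sl Constructive Approximation}. Springer.
\item Fan, J., \& Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. {\sl J. R. Statist. Soc. B} {\bf 70}, 849--911.
\item Franel, J. (1924). Les suites de Farey et le probl\`eme des nombres premiers. {\sl G\"ottinger Nachrichten}, 198--201.
\item Girstmair, K., \& Schoi{\ss}engeier, J. (2005). On the arithmetic mean of Dedekind sums. {\sl Acta Arith.} {\bf 116}, 189--198.
\item Li, R., Zhong, W., \& Zhu, L. (2012). Feature screening via distance correlation learning. {\sl J. Am. Statist. Assoc.} {\bf 107}, 1129--1139.
\item Lin, Z., \& Han, F. (2023). On boosting the power of Chatterjee's rank correlation. {\sl Biometrika} {\bf 110}, 283--299.
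\item Mai, Q., \& Zou, H. (2015). The fused Kolmogorov filter: a nonparametric model-free screening method. {\sl Ann. Statist.} {\bf 43}, 1471--1497.
\item Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. {\sl Ann. Probab.} {\bf 18}, 1269--1283.
\item McDiarmid, C. (1989). On the method of bounded differences. In {\sl Surveys in Combinatorics}, 148--188. Cambridge University Press.
\item Scott, D. W. (1985). Averaged shifted histograms: effective nonparametric density estimators in several dimensions. {\sl Ann. Statist.} {\bf 13}, 1024--1040.
\item Stein, E. M. (1993). {\sl Harmonic Analysis}. Princeton University Press.
\item Tsybakov, A. B. (2009). {\sl Introduction to Nonparametric Estimation}. Springer.
\item Yan, X.-D., \& Tang, N.-S. (2016). Fused mean-variance filter for feature screening. arXiv:1612.08363.
\end{description}
\end{document}
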